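# Learning cross-layer dependence without a model for the layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multilayer networks whose layers interact through a dyad-level Markov random field while the law of each layer is left unspecified. Edges within a layer may be arbitrarily dependent, and degrees arbitrarily heterogeneous. We show that one observed network contains an exact logistic regression for the cross-layer parameters, which can be extracted in polynomial time. This gives confidence intervals and a model selection rule that are valid at every network size $N$, with no weak dependence condition. In a broad class of sparse networks the intervals have length $O(N^{-1/2})$ and the estimators are approximately normal. We then determine the cost of not modeling the layers. If the data come from a separable model with a Bernoulli basis network of mean degree $\gamma\log N$, the optimal length is $N^{-1/2+\gamma\kappa+o(1)}$ for $\gamma\kappa<1/2$, where $\kappa$ is a minimum cut in a hypergraph on the layers. For $\gamma\kappa>1/2$, consistent estimation is impossible. With two layers, this transition lies at exactly half the threshold for exact graph matching.

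## 1. Introduction

A multilayer network records several relations among the same nodes, and a basic goal is to learn how these relations depend on one another. The difficulty is that there is usually one observation, and that its edges also depend on each other within layers, in ways that are poorly understood.

Li and Stewart [16] obtain guarantees for this problem in *separable* models, in which dyads are independent given the union of the layers, called the basis network. They name the removal of this conditional independence as the main open direction. Other work falls roughly into three groups.

1. Latent variable methods assume independence of dyads given unobserved node variables [17, 21].
2. Methods for dependent edges either specify the dependence parametrically, as in exponential random graph models [8, 15], or limit its extent [22].
3. Permutation methods leave the dependence unspecified. The quadratic assignment procedure [14, 18] is exact for the hypothesis that two exchangeable networks are independent. Guo, Toulis and Wang [11] give finite-sample inference for dyadic regression with doubly exchangeable errors. These results do not cover interaction parameters among dependent binary layers.

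We keep the interaction terms of [16] and treat all within-layer structure as a nuisance parameter. Our contributions are:

1. An exact reduction of one dependent network to independent Bernoulli trials (Proposition 1).
2. Inference that is valid for every value of the nuisance parameter, consisting of:
   - finite-sample confidence intervals with an observable bound on their length (Theorem 1);
   - the rate $N^{-1/2}$, a normal approximation and false discovery rate control (Theorems 2 and 4, Corollary 1).
3. The optimal exponent for each interaction parameter, with a sharp threshold beyond which it cannot be learned (Theorem 3).

Several ideas have precedents. Removing unknown marginal factors by conditioning on permutations goes back to Kalbfleisch [12], and our model is a network analogue of semiparametric odds ratio models [5]. Selecting non-interacting sites is Besag's coding idea [2]. Graham [10] removes node effects by comparing configurations with equal degrees, and Mukherjee [19] uses transpositions to estimate exponential families on permutations with linear statistics. Our lower bound uses the core alignments of Cullina et al. [7] and their transitive closure across layers, due to Ameen and Hajek [1].

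Section 2 presents the model. Section 3 contains the estimation and optimality results, Section 4 treats normal approximation and model selection, and Section 5 discusses limitations. All proofs are in the appendices.

## 2. Modeling cross-layer dependence with unspecified layers

Fix $K\ge2$ and let $N\ge4$. A multilayer network $x=(x^{(1)},\dots,x^{(K)})$ consists of $K$ simple undirected graphs on $[N]$. The *pattern* $x_{ij}\subseteq[K]$ of a dyad is the set of layers containing it, and $x_{ii}=\emptyset$. Dyads with nonempty pattern are *activated* and form the *basis network* $y$, which has $\|y\|_1$ edges. Neighbors, degrees, distances and components refer to $y$ unless another graph is named. Let

$$s_T(x)=\#\{i<j:\ x_{ij}\supseteq T\},\qquad T\subseteq[K].$$

### 2.1 The model

We observe one network $X$ with law

$$\mathbb P_{\theta,G}(x)\ \propto\ G(x)\exp\Big(\sum_{|T|\ge2}\theta_T\,s_T(x)\Big).\tag{1}$$

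The unknown function $G\ge0$, $G\not\equiv0$, is only required to be *admissible*: $G(x)=G(x')$ whenever, for every $k$, the graphs $x^{(k)}$ and $x'^{(k)}$ are isomorphic and each node has the same degree in both. Both $\theta$ and $G$ may depend on $N$.

We say that $G$ has *product form* if $G(x)=\prod_k g_k(x^{(k)})$ for strictly positive exchangeable single-layer laws $g_k$. These may be exponential random graph models at any temperature, block models, latent space models, or anything else exchangeable. For such $G$, layers $k$ and $l$ are independent given the other layers if $\theta_T=0$ for all $T\supseteq\{k,l\}$. An admissible $G$ may also contain any function of the $NK$ node degrees. In particular it allows node effects that are shared across layers.

### 2.2 Example: separable models with a Bernoulli basis network

Let $P_\pi$ be the law under which dyads are independent, with

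$$P_\pi(X_{ij}=\emptyset)=1-\pi,\qquad P_\pi(X_{ij}=z)=\pi\omega_z\quad(z\ne\emptyset),$$

where the weights $\omega_z\propto\exp(\sum_{\emptyset\neq T\subseteq z}\vartheta_T)$ sum to one. This is the model of [16] with a Bernoulli basis network and parameter $\vartheta$. Since $\|y\|_1=\sum_{T\ne\emptyset}(-1)^{|T|+1}s_T(x)$, it has the form (1) with $G$ of product form. Under the normalization $\vartheta_{[K]}=0$,

$$\vartheta_T=\theta_T-(-1)^{K-|T|}\theta_{[K]},\qquad 2\le|T|<K.\tag{2}$$

We use (2) to define $\vartheta_T$ throughout model (1).

## 3. Estimation of cross-layer dependence

### 3.1 An exact logistic regression

A *cut* is a nonempty proper subset $S$ of $[K]$. A set of layers *crosses* $S$ if it meets both $S$ and $S^c$. For a cut $S$ and a scale $2\le D\le N$, put

$$o_x(i,j)=\begin{cases}1/D&\text{if some node }w\text{ has }x_{iw}\cap S\ne\emptyset\text{ and }x_{jw}\cap S^c\ne\emptyset,\\ 1/N&\text{otherwise.}\end{cases}$$

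The *run* $(S,D)$ is the following randomized procedure.

1. Put each node in a set $U_0$ independently with probability $1/D$. Let $U$ consist of the nodes of $U_0$ with no edge to $U_0$ in any layer of $S$.
2. For each $(i,j)\in U^2$, including $i=j$, independently draw an arrow $i\to j$ with odds $o_X(i,j)$. Call the set of arrows $E$.
3. Call an arrow $i\to j$ a *switch* if $i\neq j$, no other arrow touches $i$ or $j$, and $i,j$ have equal degrees in each layer of $S$.

To *flip* a switch is to reverse its arrow and exchange the labels $i$ and $j$ in the layers of $S$. Let $\mathcal F$ be generated by the equivalence class of $(X,U_0,E)$ under flips.

Some switches have a particularly simple effect. Let $i\ne j$ be non-adjacent nodes with equal degrees in each layer of $S$, and suppose that $x_{iw}\cup x_{jw}$ crosses $S$ for exactly one node $w$. For nonempty $z\subseteq S$ and $z'\subseteq S^c$, we call the ordered pair $(i,j)$

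- *split*, of type $(z,z')$, if $(x_{iw},x_{jw})=(z,z')$;
- *merged*, of type $(z,z')$, if $(x_{iw},x_{jw})=(z\cup z',\emptyset)$.

Let $M^-_{z,z'}$ and $M^+_{z,z'}$ count the switches $i\to j$ for which $(i,j)$ is split or merged of this type, respectively. Define

$$\rho(z,z')=\sum_{\emptyset\ne A\subseteq z}\ \sum_{\emptyset\ne A'\subseteq z'}\theta_{A\cup A'}.$$

**Proposition 1.** *For every $N$, every $\theta$ and every admissible $G$, the following hold conditionally on $\mathcal F$.*

1. *The orientations of the switches are independent. If $x$ and $x'$ differ by the flip of one switch, oriented $i\to j$ in $x$, then the log-odds of $i\to j$ against $j\to i$ is*
$$\langle\theta,s(x)-s(x')\rangle+\log\{o_x(i,j)/o_{x'}(j,i)\}.$$
2. *The totals $M^+_{z,z'}+M^-_{z,z'}$ are fixed, and the $M^+_{z,z'}$ are independent binomial variables with log-odds $\rho(z,z')-\log(N/D)$.*

The function $G$ has disappeared, and no approximation has been made. It matters that the arrows depend on the data. In a sparse network, a pairing of nodes chosen blindly contains only $O(1)$ split pairs. The odds $o_x$ steer the arrows toward such pairs, at the price of a known offset.

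### 3.2 Confidence intervals and consistency

If $T$ crosses $S$, Möbius inversion gives

$$\theta_T=\sum_{\emptyset\ne z\subseteq T\cap S}\ \sum_{\emptyset\ne z'\subseteq T\setminus S}(-1)^{|T|-|z|-|z'|}\rho(z,z').\tag{3}$$

Define $\widehat\theta_T$ by substituting

$$\widehat\rho(z,z')=\log(M^+_{z,z'}/M^-_{z,z'})+\log(N/D)$$

in (3), and let $M_*$ be the smallest count involved. For $\alpha\in(0,1/2)$ put $\ell_D=\log(4^{K+1}D/\alpha)$. The run reports the interval

$$\widehat\theta_T\pm6\cdot2^{|T|}\sqrt{\ell_D/M_*}$$

if $M_*\ge4\ell_D$, and reports $\mathbb R$ otherwise. Let $I_T$ be the intersection of these intervals over all cuts crossed by $T$ and all $D\in\{2,4,8,\dots\}$ with $D\le N$. It is computable in polynomial time and needs no tuning.

Call a node *light* if at most $D$ nodes, itself included, lie within distance two of it. Let $n^-_{z,z'}$ and $n^+_{z,z'}$ be the numbers of split and merged pairs of light nodes in $x$. The *effective sample size* is

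$$n_T(x;S,D)=\min_{z,z'}\ \min\Big\{\frac{n^-_{z,z'}}{D^3},\ \frac{n^+_{z,z'}}{D^2N}\Big\},$$

where the types range as in (3).

**Theorem 1.** *For every $N$, every $\theta$ and every admissible $G$,*

$$\mathbb P_{\theta,G}(\theta_T\in I_T\text{ for all }T)\ge1-\alpha.$$

*There is also a constant $C=C(K)$ such that, for every $x$ and every run used in $I_T$ with $n:=n_T(x;S,D)\ge C\ell_D$,*

$$\mathbb P\Big(|I_T|\le C\sqrt{\ell_D/n}\ \Big|\ X=x\Big)\ge1-C/n.$$

The effective sample size is of order $N$ under the following conditions on $\mathbb P=\mathbb P_{\theta,G}$, in which $C_0>0$ and $\eta\in(0,1]$ do not depend on $N$.

**Assumption 1.** $\delta_N:=\mathbb P(\|Y\|_1>C_0N)\to0$.

**Assumption 2.** Given any configuration of the dyads not containing a node $i$, of which at most $C_0N$ are activated, $i$ is isolated with probability at least $\eta$.

**Assumption 3.** If $x'$ is obtained from $x$ by joining an isolated node to another component with at most three nodes, through one dyad of any nonempty pattern, then $\mathbb P(x')\ge(\eta/N)\,\mathbb P(x)$.

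**Theorem 2.** *Under Assumptions 1–3 there is a constant $C=C(K,\eta,\alpha)$ such that*

$$\mathbb P\big(\max_T|I_T|\le CN^{-1/2}\big)\ge1-\delta_N-C/N.$$

The assumptions say only that the network is sparse and that two local events are not too unlikely. They impose no mixing, locality or bound on the maximum degree.

For example, they hold for every model (1) of the form $\mathbb P(x)\propto N^{-\|y\|_1}e^{V(x)}$ in which changing one dyad changes $V$ by at most a constant, however large. This is because each nonempty pattern then has conditional odds of order $1/N$. This class includes sparse exponential random graph models with the offset of [13] and bounded change statistics, whether or not the statistics are known.

### 3.3 Optimal rates and a sharp threshold

Call a possibly randomized interval for $\theta_T$ *honest* if it has coverage at least $1-\alpha$ for every $\theta$ and every $G$ of product form. This is less than Theorem 1 guarantees. We ask how short an honest interval can be when the data in fact follow $P_\pi$.

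Keep the weights $\omega_z>0$ fixed, let $\theta^\star$ be the parameter of $P_\pi$, and put $d=N\pi$. Assume that

$$\pi\to0,\qquad\liminf d>0,\qquad d/\log N\to\gamma\in[0,\infty].$$

Regard the patterns as weighted hyperedges on the set of layers. The minimum cut separating $T$ is

$$\kappa_T=\min_{S:\ T\text{ crosses }S}\ \ \sum_{z\text{ crosses }S}\omega_z.$$

**Theorem 3.**

1. *If $\gamma\kappa_T<1/2$, then $P_\pi(|I_T|\le N^{-1/2+\gamma\kappa_T+\delta})\to1$ for every $\delta>0$.*
2. *Let $t=t_N>0$ satisfy*
$$\begin{cases}t=o\big((Nd)^{-1/2}\big)&\text{if }\gamma=0,\\ t\le N^{-1/2+\gamma\kappa_T-\delta}\text{ for some }\delta>0&\text{if }0<\gamma\kappa_T\le1/2,\\ t=o\big(\log(1/\pi)\big)&\text{if }\gamma\kappa_T>1/2.\end{cases}$$
*Then there are admissible $G_N$ such that $\mathbb P_{\theta^\star+te_T,G_N}$ and $P_\pi$ have total variation distance tending to zero, where $e_T$ is the coordinate vector of $T$. Moreover, every honest interval $J$ satisfies*
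$$P_\pi(|J|\ge t)\ge1-2\alpha-o(1).$$

Thus $I_T$ attains the optimal exponent for all $T$ at once, without knowledge of $\gamma$ or $\omega$. For bounded $d$, Theorems 2 and 3 give the exact order $N^{-1/2}$. When $\gamma\kappa_T>1/2$, values of $\theta_T$ whose difference diverges cannot be distinguished, so no estimator is consistent over the model. The same conclusions hold for the parameters $\vartheta_T$ of [16]. Indeed, $\kappa_{[K]}\le\kappa_T$, and the alternative in part 2 shifts $\vartheta_T$ by $t$.

This reverses the behavior under separability, where the error is of order $(Nd)^{-1/2}$ and more edges always help. When the layers are unspecified, the information lies only in how they are aligned. A piece of it needs *two* nearby nodes that have almost no dyads crossing a common cut, and there are $N^{1-2\gamma\kappa_T+o(1)}$ such pairs. By contrast, exact graph matching fails as soon as many such nodes exist, wherever they are. For $K=2$, exact matching therefore becomes possible at $\gamma\omega_{12}=1$ [6], whereas learning the dependence stops at $\gamma\omega_{12}=1/2$.

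Different interactions can have different thresholds. For $K=3$,

$$\kappa_{\{1,2\}}=\omega_{12}+\omega_{123}+\min(\omega_{13},\omega_{23}).$$

A third layer that overlaps heavily with both of the first two can therefore make their interaction unlearnable.

## 4. Normal approximation and model selection

Fix a cut $S$ and take $D=4$. For real coefficients $a_{z,z'}$, not all zero, let $\lambda=\sum a_{z,z'}\rho(z,z')$. By (2) and (3), this covers $\theta_T$ and $\vartheta_T$ whenever $T$ crosses $S$. Put

$$\widehat\lambda=\sum a_{z,z'}\widehat\rho(z,z'),\qquad\widehat\sigma^2=\sum a_{z,z'}^2\Big(\frac1{M^+_{z,z'}}+\frac1{M^-_{z,z'}}\Big).$$

The ratio below is set to zero if a count vanishes.

**Theorem 4.** *Under Assumptions 1–3 there is a constant $C=C(K,\eta)$ such that*

$$\sup_u\Big|\mathbb P\Big(\frac{\widehat\lambda-\lambda}{\widehat\sigma}\le u\Big)-\Phi(u)\Big|\le\frac{C\log N}{\sqrt N}+\delta_N,$$

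*where $\Phi$ is the standard normal distribution function.*

### 4.1 Model selection with error control

Select an interaction $T$ with $2\le|T|<K$ if the interval $I_T-(-1)^{K-|T|}I_{[K]}$ excludes zero. The next result is immediate from (2) and Theorems 1 and 2.

**Corollary 1.** *For every $N$, every $\theta$ and every admissible $G$, the probability of selecting some $T$ with $\vartheta_T=0$ is at most $\alpha$. Hence the false discovery rate is at most $\alpha$. Under Assumptions 1–3, with probability at least $1-\alpha-o(1)$, the rule makes no false selection and selects every $T$ with $|\vartheta_T|>2CN^{-1/2}$, where $C$ is the constant in Theorem 2.*

## 5. Discussion

Conditional independence of dyads is not needed for rigorous inference on cross-layer dependence. In sparse networks, leaving the layers unspecified costs only a constant factor. Beyond the minimum cut threshold, no method succeeds without some restriction on the layers.

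Model (1) does not contain every separable model, because a general law for the basis network need not be admissible. It also excludes latent structure shared across layers other than node effects. We have kept $K$ fixed, and have not determined the $N^{o(1)}$ factors or the behavior inside the critical window. Finally, the procedure discards many pairs and its constants are not optimized, so we make no claim about its power on small networks.

---

# Supplement

## Appendix A. Proof of Proposition 1

Call $(x_{iv}\cap S)_{v\in[N]}$ the *row* of $i$. Rows of nodes in $U$ vanish on $U_0$. A flip therefore exchanges two rows, changes no dyad inside $U_0$, and leaves the other rows of $U$ unchanged. It preserves the isomorphism class of each layer. It also preserves all degrees in all layers, by the equal-degree condition.

Hence a flip preserves $G(x)$, the set $U$, and the set of unordered pairs that carry switches. Different flips commute and alter disjoint sets of dyads. Each equivalence class is thus a cube indexed by the orientations, and $s(x)$ is additive in the orientations.

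The probability of $(x,U_0,E)$ is proportional to

$$G(x)\,e^{\langle\theta,s(x)\rangle}\ \mathbb P(U_0)\ \frac{\prod_{(i,j)\in E}o_x(i,j)}{\prod_{(i,j)\in U^2}\{1+o_x(i,j)\}}.$$

The value $o_x(i,j)$ is a function of the row of $i$, the index $j$, and the layers outside $S$. Since flips only permute the rows of $U$, the denominator is constant on the cube. In the numerator, a flip changes only the factor belonging to its own arrow. The probability therefore factorizes over the switches, which proves part 1.

For part 2, a flip turns a split pair $(i,j)$ into a merged pair $(j,i)$ of the same type, and conversely. Other flips do not affect the dyads at $i$ or $j$. So the totals are $\mathcal F$-measurable.

For $v\notin\{i,j,w\}$, the set $x_{iv}\cup x_{jv}$ lies in $S$ or in $S^c$, and the flip either exchanges these two patterns or fixes them. Only $w$ contributes to the change in $\langle\theta,s\rangle$, and merging increases it by $\rho(z,z')$. Finally, the arrow has odds $1/D$ in the split state and $1/N$ in the merged state. ∎

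## Appendix B. Proof of Theorem 1

A binomial variable $M$ with mean $\mu$ satisfies

$$\mathbb P\big(|\sqrt M-\sqrt\mu|>\sqrt\ell\big)\le2e^{-\ell}.\tag{4}$$

This follows from the Chernoff bounds [20] and the inequality $m\log(m/\mu)-m+\mu\ge(\sqrt m-\sqrt\mu)^2$.

Apply (4), conditionally on the $\sigma$-field $\mathcal F$ of each run, to all counts $M^\pm_{z,z'}$ with $\ell=\ell_D$. There are at most $4^K$ triples $(S,z,z')$, so the total failure probability is at most $\sum_D\alpha/D\le\alpha$. Outside the failure event, $M\ge4\ell_D$ implies $|\log M-\log\mu|\le3\sqrt{\ell_D/M}$. The ratio of the conditional means of $M^+_{z,z'}$ and $M^-_{z,z'}$ is $e^{\rho(z,z')}D/N$. Coverage now follows from (3).

The length bound follows from the next lemma and a union bound over types.

**Lemma 1.** *There is an absolute constant $c>0$ with the following property. Given $X=x$, each count $M^\pm_{z,z'}$ used in (3) is at least $cn$ with probability at least $1-1/(cn)$, where $n=n_T(x;S,D)>0$.*

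*Proof.* Let $\mathcal P$ be the set of light split pairs of one type, or the set of light merged pairs of one type. Their arrow probability is $q=1/(D+1)$ or $q=1/(N+1)$, respectively. In either case each node belongs to at most $2/q$ pairs of $\mathcal P$, and $|\mathcal P|q/D^2\ge n/2$.

We may draw arrows on all of $[N]^2$ and then restrict them to $U^2$. For $(i,j)\in\mathcal P$, let $\xi_{ij}$ indicate that:

- $i,j\in U_0$, and none of their neighbors is in $U_0$;
- $i\to j$ is drawn, and no other arrow in $[N]^2$ touches $i$ or $j$.

If $\xi_{ij}=1$, then $i\to j$ is a switch. The two nodes have at most $2(D-1)$ neighbors, and the odds of the arrows touching them sum to at most $8$. Hence $\mathbb E\xi_{ij}\ge e^{-10}q/D^2$. Let $\mu=\mathbb E\sum\xi_{ij}$, so that $e^{-10}n/2\le\mu\le N/2$.

There are three kinds of covariance between distinct pairs.

- If the pairs share a node, the product of their indicators is zero.
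- If the pairs are at distance greater than two, their events share only the absence of eight arrows, each with odds $1/N$. These covariances sum to at most $\{(1+1/N)^8-1\}\mu^2\le128\mu$.
- For each pair there are at most $4D/q$ remaining pairs, each with joint probability at most $q^2/D^4$. These contribute at most $4e^{10}\mu$.

The variance is thus $O(\mu)$, and Chebyshev's inequality completes the proof. ∎

## Appendix C. Proof of Theorem 2

**Lemma 2.** *Under Assumptions 1–3 there are $c,C>0$, depending only on $K$ and $\eta$, such that the following holds with probability at least $1-\delta_N-Ce^{-cN}$. Every path with at most four nodes, with any nonempty patterns on its edges, occurs at least $cN$ times as a component of $X$.*

*Proof.* We may assume that $N$ is large, and we begin with isolated nodes. Let $m=\lfloor\eta N/32\rfloor$, and let $\mathcal A$ be the set of networks with $\|y\|_1\le C_0N$ and at most $m$ isolated nodes.

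For an $m$-set $I$ of nodes, let $\phi_I$ delete all edges at $I$. Let $\mathcal A_I$ consist of those $x\in\mathcal A$ for which $\phi_I(x)$ has at most $4m$ isolated nodes. A non-isolated node outside $I$ becomes isolated only if a fixed one of its neighbors lies in $I$. For uniformly random $I$, the expected number of such nodes is at most $m$. By Markov's inequality, each $x\in\mathcal A$ therefore lies in $\mathcal A_I$ for at least half of the sets $I$.

Applying Assumption 2 to the nodes of $I$ in turn gives $\mathbb P(\phi_I\mathcal A_I)\ge\eta^m\,\mathbb P(\mathcal A_I)$. Each network lies in at most $\binom{4m}m\le16^m$ of the sets $\phi_I\mathcal A_I$. Summing over $I$,

$$\tfrac12\tbinom Nm\eta^m\,\mathbb P(\mathcal A)\le16^m,\qquad\text{so}\qquad\mathbb P(\mathcal A)\le2^{1-m}.$$

We continue by induction on the number of nodes. Let $R$ be a patterned path and let $R^-$ be obtained by removing an end node. For $c\in(0,1]$ put $m=\lfloor c^2\eta N/128\rfloor$. Now let $\mathcal A$ be the set of networks with at least $cN$ isolated nodes, at least $cN$ components $R^-$, and at most $m$ components $R$.

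From $x\in\mathcal A$, create $m$ new components $R$ by attaching isolated nodes to components $R^-$. There are at least $(cN/2)^{2m}/(2^mm!)$ distinct results. By Assumption 3, each has probability at least $(\eta/N)^m\,\mathbb P(x)$. Each result has at most $\binom{2m}m2^m\le8^m$ preimages. Hence

$$\mathbb P(\mathcal A)\le\Big(\frac{64m}{c^2\eta N}\Big)^m\le2^{-m}.$$

A union bound over the finitely many paths proves the lemma. ∎

Take $D=4$ and any cut and type. A component $i,w,j,w'$ with successive patterns $z,z',z$ gives a light split pair $(i,j)$. A node $i$ of an isolated dyad with pattern $z\cup z'$ and a node $j$ of an isolated dyad with pattern $z$ give a light merged pair. On the event in Lemma 2, we therefore have $n^-_{z,z'}\ge cN$ and $n^+_{z,z'}\ge c^2N^2$. Thus $n_T(X;S,4)\ge c'N$, and Theorem 1 applies. ∎

## Appendix D. Proof of Theorem 3, part 1

In Appendices D and E, probabilities refer to $P_\pi$, and "with high probability" means with probability tending to one.

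Let $S$ attain $\kappa_T$, and let $D$ be a power of two of order $\log^5N$. With high probability all degrees are at most $\log^2N$, so that every node is light. Fix a type $(z,z')$ and a set $A$ of $\lfloor N/\log^3N\rfloor$ nodes. The vectors $(X_{iv})_{v\notin A}$, $i\in A$, are independent and identically distributed.

Call such a vector *free* if:

- none of its patterns crosses $S$;
- it contains both $z$ and $z'$, and has at most $\log^2N$ nonempty entries;
- its degrees in the layers of $S$ equal a given vector $\tau$.

The first condition has probability $N^{-\gamma\kappa_T+o(1)}$. Given the first, the second has probability bounded away from zero. There are only $N^{o(1)}$ possible values of $\tau$, so we can choose $\tau$ such that a vector is free with probability $N^{-\gamma\kappa_T+o(1)}$.

Call a vector *tied* if it arises from a free vector by changing one entry $z$ to $z\cup z'$. The free vector can be recovered from the tied one. So the probability of being tied is at least $\omega_{z\cup z'}/\omega_z$ times that of being free.

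With high probability, at least half of the nodes of $A$ have no neighbor in $A$. This set of nodes is independent of the vectors. With high probability it therefore contains $2m$ nodes with free vectors and $m$ with tied vectors, where $m=N^{1-\gamma\kappa_T-o(1)}$.

A tied node and a free node at distance greater than two form a merged pair. Hence $n^+_{z,z'}\ge m(2m-D)$ with high probability.

For split pairs, condition on the dyads inside $A$ and on which vectors are free. Let $m$ of the free nodes each mark a uniformly chosen neighbor with pattern $z$, and let $m$ others each mark one with pattern $z'$. By symmetry, the marks are independent and uniform on $A^c$. The $m^2$ events that two marks from different groups coincide are pairwise independent. Since $m^2/N\to\infty$, at least $m^2/(2N)$ of them occur with high probability.

Each coincidence gives a split pair unless the two nodes have a second common neighbor. The expected number of pairs with two common neighbors in the whole network is at most $d^4=o(m^2/N)$. Thus $n_T(X;S,D)\ge N^{1-2\gamma\kappa_T-o(1)}$ with high probability, and Theorem 1 applies. ∎

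## Appendix E. Proof of Theorem 3, part 2

The idea is that the unlabeled layers predict $s_T$ accurately, so that a change in $\theta_T$ can be absorbed into $G$. This requires exponential moments of the prediction error. We must therefore control atypical alignments as well as typical ones.

### E.1 Reduction

The *orbit* of $x$ consists of all networks $\sigma x=(\sigma_1x^{(1)},\dots,\sigma_Kx^{(K)})$, where the $\sigma_k$ are permutations of $[N]$. It suffices to find a function $h\ge0$, constant on orbits, such that $\Lambda=h\,e^{ts_T}$ satisfies

$$\Lambda(X)\to1\text{ in probability},\qquad\limsup\mathbb E\Lambda(X)\le1.\tag{5}$$

Indeed, (5) gives $\mathbb E|\Lambda-1|=2\,\mathbb E(1-\Lambda)_++\mathbb E\Lambda-1\to0$. So $Q=\Lambda P_\pi/\mathbb E\Lambda$ approaches $P_\pi$ in total variation. It has the form (1) with parameter $\theta^\star+te_T$ and with $G$ constant on orbits, hence admissible.

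The law of $Q$ conditioned on one orbit is a limit of product-form models with the same parameter: let each $g_k$ concentrate on one isomorphism class. An honest interval therefore has coverage at least $1-\alpha$ on each orbit, and so under $Q$. Under $P_\pi$ it then contains both $\theta^\star_T$ and $\theta^\star_T+t$ with probability at least $1-2\alpha-o(1)$.

If $\gamma=0$, take $h=e^{-t\mathbb Es_T}$. Since $s_T$ is binomial with mean at most $Nd$, (5) holds. From now on $\gamma>0$.

### E.2 Typical networks

Let $\omega_*=\min_z\omega_z$ and $r=6\nu+1$, with the following choices.

- If $\gamma<\infty$, choose integers $\nu\to\infty$ with $\nu=o(\log N)$ and $t=o(\nu)$. Let $\Delta$ be a large constant times $\log N$, and fix an integer $L>1/(\gamma\omega_*)$.
- If $\gamma=\infty$, let $\nu=\lfloor\omega_*d/13\rfloor$, $\Delta=2d$ and $L=1$.

We use the following consequence of the Chernoff bound, for fixed $a>0$:

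$$np=(a+o(1))\log N,\quad u=o(\log N)\quad\Longrightarrow\quad\mathbb P(\mathrm{Bin}(n,p)\le u)\le N^{-a+o(1)}.\tag{6}$$

For $k\ne l$, let $H_{kl}(x)=x^{(k)}\cap x^{(l)}$. Its *core* $C_{kl}(x)$ is the largest node set that induces minimum degree at least $r$.

An *$r$-matching* from layer $k$ to layer $l$ is an injection $f:A\to[N]$, with $A\subseteq[N]$, such that for every $u\in A$ at least $r$ nodes $v\in A$ satisfy $uv\in x^{(k)}$ and $f(u)f(v)\in x^{(l)}$. Let $m(x)$ be the largest number of non-fixed points of an $r$-matching between two distinct layers.

Let $\mathcal G$ be the set of networks such that:

- $m(x)=0$;
- all degrees are at most $\Delta$;
- for all $k\ne l$, every component of the basis network induced on $[N]\setminus C_{kl}(x)$ has at most $L$ nodes.

The next lemma is a version of estimates in [1, 7].

**Lemma 3.** *For large $N$, $\mathbb P(m(X)=m)\le K^2\pi^{\nu m/2}$ for all $m\ge1$. Also $\mathbb P(X\in\mathcal G)\to1$.*

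*Proof.* Let an $r$-matching $f$ have $m$ non-fixed points, forming a set $M$. At least $rm/2$ dyads $e$ meeting $M$ satisfy $e\in X^{(k)}$ and $f(e)\in X^{(l)}$. At most $m/2$ of them have $f(e)=e$, which leaves at least $3\nu m$. Each set $\{e,f(e)\}$ meets the corresponding sets of at most two other dyads. So $\nu m$ of these sets are pairwise disjoint.

There are at most $N^{2m}$ choices of $M$ and $f|_M$, and they determine the image of any dyad in the domain. A union bound gives

$$\mathbb P(m(X)=m)\le K^2N^{2m}\binom{mN}{\nu m}\pi^{2\nu m}\le K^2\big\{N^2(ed\pi/\nu)^\nu\big\}^m\le K^2\pi^{\nu m/2}.$$

In particular, $m(X)=0$ with high probability.

The degree bound follows from the Chernoff bound. If $\gamma=\infty$, the Chernoff bound also shows that all cores equal $[N]$ with high probability.

If $\gamma<\infty$, call a node *thin* if its degree in $H_{kl}$ is less than $r+L$. Consider trees in the basis network that have at most $L+1$ nodes, $L$ of which are thin. Applying (6) to the dyads leaving the tree, their expected number is at most $N^{1-L\gamma\omega_*+o(1)}\to0$. When there is no such tree, every node has fewer than $L$ thin neighbors, so all nodes that are not thin belong to the core. Moreover, connected sets of thin nodes then have fewer than $L$ elements. ∎

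### E.3 A local substitute for the core

Call $v$ *$kl$-loose* in $x$ if there are distinct nodes $v_1,\dots,v_n=v$, with $n\le L$, such that each $v_i$ has fewer than $r$ neighbors in $H_{kl}(x)$ outside $\{v_1,\dots,v_{i-1}\}$. By discarding the other components, the sequence can be taken to be connected in $H_{kl}(x)$. It then lies within distance $L-1$ of $v$.

Let $\Gamma_v(x)$ be the graph on $[K]$ in which $k$ and $l$ are adjacent if $v$ is not $kl$-loose. Define

$$F(x)=\{v:\ T\text{ is not contained in one component of }\Gamma_v(x)\}.$$

Now let $x^\circ\in\mathcal G$ and $x=\sigma x^\circ$. Let $B$ be the set of nodes $u$ such that $u\in C_{kl}(x^\circ)$ and $\sigma_ku\ne\sigma_lu$ for some $k\ne l$. Put $B'=\bigcup_k\sigma_kB$. The restriction of $\sigma_l\sigma_k^{-1}$ to $\sigma_kC_{kl}(x^\circ)$ is an $r$-matching in $x$, so

$$|B'|\le K^3m(x).\tag{7}$$

**Lemma 4.**

(a) *If $u\notin F(x^\circ)\cup B$, then $\sigma_ku$ is the same for all $k\in T$.*

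(b) *If $v$ is at distance greater than $L$ from $B'$ in $x$, and $k\in T$, then $v\in F(x)$ if and only if $\sigma_k^{-1}v\in F(x^\circ)$.*

*Proof.* For $v$ as in (b) and any $k\ne l$, write $C=C_{kl}(x^\circ)$. We claim that

$$v\text{ is not }kl\text{-loose in }x\iff\sigma_k^{-1}v\in C.\tag{8}$$

We use repeatedly that if $c\in C$ and either $\sigma_kc$ or $\sigma_lc$ is within distance $L$ of $v$, then $\sigma_kc=\sigma_lc$.

Suppose that $\sigma_k^{-1}v\in C$ but $v$ is loose. In a connected defining sequence, take the first term of the form $\sigma_kc$ with $c\in C$. In $H_{kl}(x^\circ)$, the node $c$ has at least $r$ neighbors in $C$. Their images under $\sigma_k$ lie within distance $L$ of $v$, so they are neighbors of $\sigma_kc$ in $H_{kl}(x)$. None of them occurs earlier in the sequence, which is a contradiction.

Suppose instead that $u=\sigma_k^{-1}v\notin C$. Let $A$ be the component of $u$ in layer $k$ of $x^\circ$ after deleting $C$. Then $|A|\le L$. Repeatedly remove a node of $\sigma_kA$ that has fewer than $r$ unremoved neighbors in $H_{kl}(x)$. If $v$ is not loose, this process stops at a set $\sigma_kA'$ containing $v$. Each node of $\sigma_kA'$ then has at least $r$ neighbors in $H_{kl}(x)$ that lie in $\sigma_k(A'\cup C)$.

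Let $f$ be the identity on $C$ and $\sigma_l^{-1}\sigma_k$ on $A'$. It is injective, since $\sigma_ka=\sigma_lc$ with $a\in A'$ and $c\in C$ would force $a=c$. It also agrees with $\sigma_l^{-1}\sigma_k$ on the layer-$k$ neighbors of $A'$ in $C$. So $f$ is an $r$-matching in $x^\circ$. As $m(x^\circ)=0$, it is the identity. Then $C\cup A'$ induces minimum degree at least $r$ in $H_{kl}(x^\circ)$, contradicting the maximality of $C$. This proves (8).

Taking all $\sigma_k$ to be the identity in (8) shows that $kl$ is an edge of $\Gamma_u(x^\circ)$ exactly when $u\in C_{kl}(x^\circ)$. This gives (a).

For (b), put $u=\sigma_k^{-1}v$, and note that $u\notin B$. By (8), any layer $k'$ with $\sigma_{k'}u=v$ has the same neighbors in $\Gamma_v(x)$ and in $\Gamma_u(x^\circ)$. Each such neighbor $l$ again satisfies $\sigma_lu=v$. Hence $k$ has the same component in both graphs. ∎

### E.4 Nearby exceptional nodes

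In this subsection $\gamma<\infty$. Call a node *low* if, for some cut $S$ crossed by $T$, at most $K^2(r+L)$ of its dyads cross $S$.

A $kl$-loose node has degree less than $r+L$ in $H_{kl}$. Taking $S$ to be a component of $\Gamma_v$ that meets $T$, we see that each $v\in F(x)$ has at most $K^2(r+L)/4$ crossing dyads. Thus the nodes of $F(x)$ and of $F(x-e)$ are low in $x$, where $x-e$ denotes $x$ with the dyad $e$ emptied.

A *witness* is a path with one or two edges whose end nodes are low. Let $W$ be the maximum number of node-disjoint witnesses, truncated at $\lceil N/\log N\rceil$.

Given $n\le\lceil N/\log N\rceil$ disjoint candidate paths, apply (6) to the dyads that join their $2n$ ends to nodes outside the paths. These sets of dyads are disjoint from each other and from the paths. A union bound gives

$$\mathbb P(W\ge n)\le\frac{\mu^n}{n!},\qquad\mu=N(d+d^2)\big(2^KN^{-\gamma\kappa_T+o(1)}\big)^2=N^{1-2\gamma\kappa_T+o(1)}.\tag{9}$$

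In particular, $\log\mathbb Ee^W\le e\mu$.

### E.5 The case $\gamma\kappa_T>1/2$

Let $\mathcal G'$ consist of the networks in $\mathcal G$ in which no two nodes of $F$ are within distance two. Then $\mathbb P(X\in\mathcal G')\to1$. For finite $\gamma$ this follows from (9), and for $\gamma=\infty$ the set $F(X)$ is empty with high probability.

We claim that, for $x^\circ\in\mathcal G'$ and $x=\sigma x^\circ$,

$$s_T(x)\le s_T(x^\circ)+K^3\Delta\,m(x).\tag{10}$$

At most $\Delta|B'|$ dyads counted by $s_T(x)$ meet $B'$. Consider any other such dyad $\{v,v'\}$, and fix $k_0\in T$. Its preimage under $\sigma_{k_0}$ is an edge of $x^\circ$. So one end, say $u=\sigma_{k_0}^{-1}v$, lies outside $F(x^\circ)$.

By Lemma 4(a), $\sigma_k^{-1}v=u$ for all $k\in T$. The nodes $\sigma_k^{-1}v'$, $k\in T$, are therefore neighbors of $u$ in $x^\circ$. If one of them lies outside $F(x^\circ)$, they all coincide by Lemma 4(a). Otherwise they coincide by the definition of $\mathcal G'$. So $\sigma_{k_0}^{-1}\{v,v'\}$ is counted by $s_T(x^\circ)$, and (7) gives (10).

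Choose a representative $x^\circ\in\mathcal G'$ in each orbit meeting $\mathcal G'$. Put $h=e^{-ts_T(x^\circ)}$ on that orbit, and $h=0$ on all other orbits. Applying (10) in both directions gives $\Lambda=1$ on $\mathcal G'$. Since $t\Delta=o(\nu\log(1/\pi))$, Lemma 3 gives

$$\mathbb E\Lambda\le\mathbb Ee^{tK^3\Delta m(X)}\to1.$$

This proves (5).

### E.6 The case $0<\gamma\kappa_T\le1/2$

Here $b$ denotes a sufficiently large fixed power of $\log N$.

**An almost invariant approximation of $s_T$.** Let $\psi_w(x)=0$ for $w\in F(x)$. For other $w$, let

$$\psi_w(x)=\tfrac12\#\{v\notin F(x):x_{wv}\supseteq T\}+\mathbf 1\{w\text{ has a neighbor in }F(x)\text{ in each layer of }T\}.$$

Put $\Psi=\sum_w\psi_w$. For $x^\circ\in\mathcal G$ and $x=\sigma x^\circ$, we have

$$\Psi(x)\le\Psi(x^\circ)+b\,m(x).\tag{11}$$

To see this, suppose that $w\notin F(x)$ is at distance greater than $L+1$ from $B'$. By Lemma 4, the node $u=\sigma_k^{-1}w$ does not depend on $k\in T$ and lies outside $F(x^\circ)$. For each $k\in T$, the map $\sigma_k^{-1}$ sends the layer-$k$ neighbors of $w$ onto those of $u$ and preserves membership in $F$. On neighbors outside $F$, these maps all agree. Hence $\psi_w(x)=\psi_u(x^\circ)$.

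Degrees in $x$ are at most $K\Delta$. By (7), the nodes within distance $L+1$ of $B'$ therefore contribute at most $b\,m(x)$. Since all terms are nonnegative, (11) follows.

**The remainder.** Let $n_w=\#\{v\in F(x):x_{wv}\supseteq T\}$. Then $s_T-\Psi=\sum_w\zeta_w$, where $\zeta_w=n_w/2$ for $w\in F(x)$, and otherwise $\zeta_w$ is $n_w$ minus the indicator in $\psi_w$. Observe that $\zeta_w=0$ unless the closed neighborhood of $w$ contains two nodes of $F(x)$. Define

$$Z_w=\zeta_w\,\mathbf 1\{\text{all nodes within distance }L\text{ of }w\text{ have degree}\le K\Delta\},\qquad Z=\sum_wZ_w.$$

Then $Z=s_T-\Psi$ on every orbit that meets $\mathcal G$. We show that, for *all* $x$,

$$|Z(x)-Z(x-e)|\le b,\qquad\sum_e\{Z(x)-Z(x-e)\}^2\le b\,W(x).\tag{12}$$

The term $Z_w$ is bounded by $K\Delta+1$ in absolute value. It is determined by the activated dyads touching the ball of radius $L$ about $w$. If $Z_w(x)\ne Z_w(x-e)$, one of the two values is nonzero, and the following hold in $x$:

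- $w$ is joined to an end of $e$ by a path of length at most $L$ whose nodes have degree at most $K\Delta+1$;
- $w$ lies on a witness whose nodes have degree at most $K\Delta+1$.

By the first property, each dyad affects polylogarithmically many terms, and each term is affected by polylogarithmically many dyads. A maximal disjoint family of the witnesses in the second property has at most $W\log N$ members, and it meets every such witness. So at most $W$ times a power of $\log N$ nodes have the second property. This proves (12).

**Concentration.** We use the entropy method, following [3]. Write $\operatorname{Ent}(f)=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. The dyads are independent, and $Z(X-e)$ does not depend on $X_e$. The modified logarithmic Sobolev inequality [4, Theorem 6.6] therefore gives, for all real $u$,

$$\operatorname{Ent}(e^{uZ})\le\sum_e\mathbb E\big[e^{uZ}\varphi\big(-u\{Z(X)-Z(X-e)\}\big)\big],\qquad\varphi(a)=e^a-a-1.$$

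Let $|u|\le1/(2b)$. We use (12), the bound $\varphi(a)\le a^2$ for $|a|\le1$, the entropy inequality $\mathbb E[fW]\le\operatorname{Ent}(f)+\mathbb Ef\,\log\mathbb Ee^W$, and (9). Together they give

$$\operatorname{Ent}(e^{uZ})\le u^2b\,\mathbb E[e^{uZ}W]\le u^2b\,\big\{\operatorname{Ent}(e^{uZ})+e\mu\,\mathbb Ee^{uZ}\big\}.$$

Hence $\operatorname{Ent}(e^{uZ})\le4b\mu u^2\,\mathbb Ee^{uZ}$. The derivative of $u^{-1}\log\mathbb Ee^{uZ}$ is $\operatorname{Ent}(e^{uZ})/(u^2\mathbb Ee^{uZ})$, so integration yields

$$\log\mathbb Ee^{u(Z-\mathbb EZ)}\le4b\mu u^2,\qquad|u|\le1/(2b).$$

The condition on $t$ gives $tb\to0$ and $t^2b\mu\to0$. Thus $t(Z-\mathbb EZ)\to0$ in probability, and $\mathbb Ee^{2t(Z-\mathbb EZ)}\to1$.

**Conclusion.** Choose a representative $x^\circ\in\mathcal G$ in each orbit meeting $\mathcal G$. Put $h=\exp\{-t(\Psi(x^\circ)+\mathbb EZ)\}$ on that orbit, and $h=0$ elsewhere. Applying (11) in both directions gives $\Lambda=e^{t(Z-\mathbb EZ)}$ on $\mathcal G$, so $\Lambda\to1$ in probability. By (11), the Cauchy–Schwarz inequality and Lemma 3,

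$$\mathbb E\Lambda\le\big(\mathbb Ee^{2t(Z-\mathbb EZ)}\big)^{1/2}\big(\mathbb Ee^{2tb\,m(X)}\big)^{1/2}\to1.$$

This proves (5) and completes the proof of Theorem 3. ∎

## Appendix F. Proof of Theorem 4

Apply Lemma 1 with $T=[K]$, together with the bound on $n_T$ from Appendix C. With probability at least $1-\delta_N-C/N$, all counts $M^\pm_{z,z'}$ are at least $cN$. Let $\mathcal E\in\mathcal F$ be the event that all their conditional means are at least $cN/2$. By (4), $\mathbb P(\mathcal E^c)\le\delta_N+C'/N$.

Condition on $\mathcal F$ and suppose that $\mathcal E$ holds. For each type, write $M^+\sim\mathrm{Bin}(n,p)$ and $v=np(1-p)$. Then $v$ is of order $N$. By Hoeffding's inequality, with probability $1-O(1/N)$ we have $|M^+-np|\le\sqrt{N\log N}$ for all types. On this event, Taylor expansion gives

$$\widehat\rho-\rho=\frac{M^+-np}{v}+O\Big(\frac{\log N}N\Big),\qquad\frac{\widehat\sigma^2}{\sigma^2}=1+O\Big(\sqrt{\frac{\log N}N}\Big),$$

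where $\sigma^2=\sum a_{z,z'}^2/v_{z,z'}$.

By Proposition 1, $(\widehat\lambda-\lambda)/\widehat\sigma$ therefore differs by $O(\log N/\sqrt N)$ from a sum of independent centered variables. This sum has variance one, and its terms are bounded by $O(N^{-1/2})$. By the Berry–Esseen theorem [9, Section XVI.5], its distribution function is within $O(N^{-1/2})$ of $\Phi$. Since $\Phi$ is Lipschitz, averaging over $\mathcal F$ proves the theorem. ∎
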